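# Computing a Beamforming Matrix with Bounded Rate Loss at High SNR Is as Hard, in the Worst Case, as Forming a Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized zero-forcing (RZF) beamforming for $K$ users and $M$ antennas uses the Gram matrix of a $K\times M$ channel, and randomized sketching has been proposed as a way to avoid this product. We prove a limit on such savings. Consider any algorithm that outputs an explicit beamforming matrix whose sum-rate is, on every channel, within $K\log\Gamma$ of that of RZF. We show that $\tilde O(\Gamma)$ calls to it, with near-linear work per call and some $K\times K$ linear algebra, give the Gram matrix of an arbitrary $K\times M$ matrix to inverse-polynomial accuracy. The reduction uses exact arithmetic and needs the rate guarantee only for signal-to-noise ratios (SNRs) whose logarithm is $\tilde O(\Gamma)$. Hence, once $M$ is large enough for the $K\times K$ work to be negligible, a constant loss per user saves at most a polylogarithmic factor. Conversely, one sketch with about $M/\Gamma$ columns attains this loss at every SNR, provided $M/\Gamma$ exceeds $K$ by logarithmic factors.

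**Index Terms.** Massive MIMO, regularized zero-forcing beamforming, randomized sketching, matrix multiplication, fine-grained complexity.

## I. Introduction

Large antenna arrays let a base station serve many users on the same time-frequency resource. The price is a beamforming matrix that must be recomputed whenever the channel changes. The usual choice is RZF beamforming [2]. With $M\gg K$, its cost is dominated by two rectangular matrix products, each taking $O(MK^2)$ operations by the classical method. Cheaper substitutes, such as truncated polynomial expansions [3], have therefore been studied extensively.

Choi, Jiang, Shi, Liu and Letaief [1], building on [4], replace the Gram matrix by a sketched preconditioner with $L$ columns. They prove that the beamformer and its sum-rate converge linearly when $L$ is of order $K\log K$. Their operation count for $t$ iterations is $O(tMK+LK^2)$. It is derived for one column of the beamformer, and its first term becomes $tMK^2$ for all $K$ columns. This raises the question of whether any algorithm can produce the whole matrix in time $\tilde O(MK+K^3)$, if it only has to come close to RZF in sum-rate.

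Later work on sketching does not settle this. It gives optimal rates within a class of iterations [5], lower bounds on the sketch size of particular estimators [6], and lower bounds on matrix-vector queries for a single linear system [7]. There is even reason for optimism: overdetermined regression with $K$ right-hand sides can be solved to a constant factor in time $\tilde O(MK)+\mathrm{poly}(K)$ [8].

We show that beamforming behaves differently. Suppose an algorithm of cost $\mathsf T(K,M)$ loses at most $\log\Gamma$ per user on average, on all channels with log-SNR up to $\tilde O(\Gamma)$. We prove that any $K\times M$ Gram matrix can then be computed to inverse-polynomial accuracy in

$$
\tilde O\big(\Gamma\,\mathsf T(8K,9M)+\Gamma MK+\Gamma^4K^\omega\big)
$$

exact arithmetic operations, where $\omega$ is an exponent for square matrix multiplication.

It is classical that exact inversion is as hard as multiplication [9, Ch. 16]. That argument reads the product off the output. It fails here, because an admissible output may differ from the RZF matrix by as much as the norm of that matrix. The closest hardness results for coarse approximation that we know concern kernel low-rank approximation [10], square linear systems [11], and finite-field products with erroneous entries [12]. We know of none for a sum-rate guarantee.

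Our starting point is that a good beamformer may waste power but must cancel interference accurately. It therefore supplies a *rough* matrix whose product with the channel is known *precisely*. We combine such matrices greedily, as in matching pursuit [13]. The main difficulty is that a sum-rate guarantee lets the algorithm abandon some users. We detect them with a test in the style of Freivalds [14], confine their effect to a small subspace, and recover that subspace recursively.

### A. Outline

Sec. II defines the problem. Sec. III constructs and analyzes a multiplication algorithm that calls a beamformer. Sec. IV proves the hardness theorem and the achievability bound. Sec. V concludes.

### B. Notation

We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. For real matrices, $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors.

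Arithmetic operations, square roots, comparisons, and uniform or Gaussian samples have unit cost. We fix $\omega\in(2,3]$ such that $k\times k$ products cost $O(k^\omega)$. Pseudoinverses and projectors onto kernels then have the same cost [15].

## II. System Model and Problem Statement

### A. System Model

Let $H\in\mathbb C^{K\times M}$ be a nonzero channel with $M\ge K$, and let the noise variance be $\sigma^2$. A beamforming matrix $W\in\mathbb C^{M\times K}$ must satisfy $\|W\|_F^2\le P$. Its signal-to-interference-plus-noise ratios and sum-rate are

$$
\mathsf{SINR}_j(W)=\frac{|(HW)_{jj}|^2}{\sum_{i\ne j}|(HW)_{ji}|^2+\sigma^2},\qquad
R(W)=\sum_{j=1}^K\log\big(1+\mathsf{SINR}_j(W)\big).
$$

### B. Regularized Zero-Forcing Beamforming

As in [1], [2], the benchmark is

$$
W^*=\beta H^{\mathsf H}(HH^{\mathsf H}+\lambda I)^{-1},\qquad \lambda=K\sigma^2/P,
$$

where $\beta>0$ makes $\|W^*\|_F^2=P$.

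### C. Complexity of Approximate Beamforming

**Definition 1.** Let $\Gamma\ge1$. A *$(\Gamma,\rho)$-beamformer* is a randomized algorithm with the following property. Given $H,P,\sigma$ with $\log(P\|H\|_2^2/\sigma^2)\le\rho$, it outputs all entries of a matrix $W$ such that, with probability at least $2/3$,

$$
\|W\|_F^2\le P\quad\text{and}\quad R(W)\ge R(W^*)-K\log\Gamma. \tag{1}
$$

It is *fair* if, on the same event, each user's rate is at least its RZF rate minus $\log\Gamma$. We write $\mathsf T(K,M)$ for its worst-case cost on channels with at most $K$ users and at most $M$ antennas.

The algorithm may use any power allocation, and its output need not resemble $W^*$.

## III. Matrix Multiplication via Approximate Beamforming

### A. Sketching Matrices

We use four known facts.

**(S1) CountSketch** [8]. Let each row of $S\in\mathbb R^{M\times L}$ have one nonzero entry $\pm1$, with independent uniform positions and signs. Expanding the square shows that, for fixed $X$ and $Y$,

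$$
\mathbb E\|X^{\mathsf T}(SS^{\mathsf T}-I)Y\|_F^2\le \tfrac2L\|X\|_F^2\|Y\|_F^2 .
$$

**(S2) Restricted isometry** [16], [17, Thm. 12.31]. Draw $\varphi_1,\dots,\varphi_k$ independently and uniformly from the columns of the orthogonal $n\times n$ Hadamard matrix. Suppose $k\ge Cb\log^4n$ for a sufficiently large absolute constant $C$. With probability at least $1-n^{-\log^3n}$, every $b$-sparse $z$ satisfies $\frac nk\sum_i(\varphi_i^{\mathsf T}z)^2\ge\frac12\|z\|_2^2$.

**(S3) Leverage score sampling** [4, Thm. 3]. Let $V\in\mathbb R^{k\times r}$ have orthonormal columns, and put $p_i=(VV^{\mathsf T})_{ii}/r$. Let $S$ have $L$ independent columns, each equal to $e_i/\sqrt{Lp_i}$ with probability $p_i$. If $L\ge11r\log(4(1+r)/\delta)$, then $\|V^{\mathsf T}SS^{\mathsf T}V-I\|_2\le\frac12$ with probability at least $1-\delta$.

**(S4) Randomized Hadamard transform** [18]. Let $M$ be a power of two. Form $S$ from $L$ distinct random columns of the orthogonal Hadamard matrix, with random row signs. Fix a subspace of $\mathbb R^M$ of dimension $r$, and suppose $4\big(\sqrt r+\sqrt{8\log(rM)}\big)^2\log r\le L\le M$. With probability $1-O(1/r)$, every $x$ in the subspace satisfies $\|S^{\mathsf T}x\|_2^2\ge0.16\,(L/M)\|x\|_2^2$.

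### B. Beamforming Based Multiplication

Fix $\varepsilon\in(0,\frac12]$ and an integer $\ell\ge C_0\log(2M\Gamma/\varepsilon)$. The absolute constant $C_0$ is large enough that each fixed polynomial in $M,\Gamma,\ell,1/\varepsilon$ occurring below is at most $e^{\ell}$. Let $k$ be a power of two with $\ell^2\le k\le2M$, and set

$$
n=4k,\quad \zeta=\ell^{-5},\quad \alpha=\frac{\zeta}{256\Gamma},\quad \eta=\frac{\zeta^2}{1024\Gamma},\quad N=\Big\lceil\frac{\ell}{\eta}\Big\rceil,\quad L=\Big\lceil\frac{6kN\ell^2}{\eta^2}\Big\rceil .
$$

Fix an integer $b$ with $0\le b\le k/(N\ell^2)$. It will bound the number of abandoned users. Throughout this section we have a $(\Gamma,\rho)$-beamformer such that

$$
\rho\ge87\ell\Big\lceil\frac n{b+1}\Big\rceil,\qquad\text{or it is fair and }\rho\ge87\ell. \tag{2}
$$

Draw $k$ Hadamard columns as in (S2), delete repetitions, and add other columns until there are $k$ distinct ones. Call the resulting matrix $F_2\in\mathbb R^{n\times k}$, and let $F=[F_1,F_2]$ contain all $n$ Hadamard columns. No column was drawn more than $k$ times. So, except with probability $\ell^{-2}$,

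$$
\|F_2^{\mathsf T}z\|_2^2\ge\frac{\|z\|_2^2}{2n}\quad\text{for all $b$-sparse }z. \tag{3}
$$

Put $f_j=F_2^{\mathsf T}e_j$, and for $\mathcal K\subseteq\{1,\dots,n\}$ put $\Phi_{\mathcal K}=\sum_{j\in\mathcal K}f_jf_j^{\mathsf T}$. Then $0\preceq\Phi_{\mathcal K}\preceq I$.

The beamformer enters only through the following lemma.

**Lemma 1.** Assume (2) and (3). Let $A\in\mathbb R^{2k\times M}$ and $Y\in\mathbb R^{2k\times k}$ satisfy

$$
Y=AA^\dagger Y,\qquad \|A^\dagger Y\|_F^2\le4k,\qquad \|A\|_F,\|Y\|_F\le e^{\ell}.
$$

With probability at least $1-e^{-\ell}$, one can compute $U\in\mathbb R^{M\times k}$, a set $\mathcal K$, and a matrix $J$ with $k$ columns and at most $b$ rows, such that

$$
\|U\|_F^2\le64\Gamma k,\qquad |\mathcal K|\ge\frac n{12\ell},
$$

$$
\|(AU-Y\Phi_{\mathcal K})z\|_2\le e^{-\ell}\|z\|_2\quad\text{for all }z\in\ker J. \tag{4}
$$

This takes $O(\ell)$ calls on a channel with $n$ users and $M+n$ antennas, and $O(\ell^2Mk)$ further operations.

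*Proof.* The proof is given in Appendix B. ∎

Algorithm 1 builds an approximation $X$ of $B^{\mathsf T}Z$ and keeps an approximation $G$ of $BX$. The projector $\Pi$ records the directions that abandoned users have not affected.

---

**Algorithm 1: Beamforming Based Multiplication**

**Input:** $B\in\mathbb R^{k\times M}$ and $Z\in\mathbb R^{k\times k}$ with $\|B\|_F\le1$ and $\|Z\|_2\le1$.

**Initialize:** $X\leftarrow0_{M\times k}$, $G\leftarrow0_{k\times k}$, $\Pi\leftarrow I_k$, $\tau\leftarrow1$.

**While** $\tau>\varepsilon/2$:

1. Set $A=\begin{bmatrix}B\\X^{\mathsf T}\end{bmatrix}$ and $\Theta=\frac{\sqrt k}{\tau}\begin{bmatrix}Z\\-I\end{bmatrix}\Pi$. Draw $S$ as in (S1) and compute $\hat E=(AS)^{\mathsf T}\Theta$. If $\|\hat E\|_F^2\le k/2$, go to step 5.
2. Draw a diagonal matrix $\Xi$ with independent $\mathcal N(0,1/\ell)$ entries. Accept it if $\|\Xi\|_2\le1$ and the $\lceil n/(12\ell)\rceil$ smallest of the numbers $a_j=\|\hat E\Xi f_j\|_2^2$ sum to at least $\zeta k$. Make at most $2\ell$ attempts.
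3. Apply Lemma 1 to $A$ and $Y=(AS)\hat E\Xi$. Let $Y_B$ be the first $k$ rows of $Y$.
4. Set $X\leftarrow X+\frac{\alpha\tau}{\sqrt k}U\Xi$ and $G\leftarrow G+\frac{\alpha\tau}{\sqrt k}Y_B\Phi_{\mathcal K}\Xi$. Replace $\Pi$ by the orthogonal projector onto $\operatorname{range}(\Pi)\cap\ker(J\Xi)$.
5. Set $\tau\leftarrow\sqrt{1-\eta}\,\tau$.

**Output:** $X$, $G$, $\Pi$.

---

### C. Convergence Analysis

**Theorem 1.** Under the assumptions of Sec. III-B, Algorithm 1 stops within $N$ iterations. With probability $1-O(\ell^{-2})$,

$$
\operatorname{rank}(I-\Pi)\le Nb,\qquad
\|(X-B^{\mathsf T}Z)\Pi\|_F\le\varepsilon,\qquad
\|(G-BB^{\mathsf T}Z)\Pi\|_F\le\varepsilon .
$$

*Proof.* The iteration bound follows from $(1-\eta)^N\le e^{-\ell}\le\varepsilon^2/4$. Each iteration lowers the rank of $\Pi$ by at most $b$. We prove by induction that

$$
\|(B^{\mathsf T}Z-X)\Pi\|_F\le\tau. \tag{5}
$$

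This holds initially. In a given iteration put

$$
E=A^{\mathsf T}\Theta=\tfrac{\sqrt k}{\tau}(B^{\mathsf T}Z-X)\Pi .
$$

Then $\|E\|_F^2\le k$ and $\hat E=S^{\mathsf T}E$. The algorithm never forms $E$.

*The sketch.* The projector $A^\dagger A$ has rank at most $2k$. By (S1) and Markov's inequality, except with probability $6k/(L\eta^2)\le1/(N\ell^2)$,

$$
\|A^\dagger A(SS^{\mathsf T}-I)E\|_F\le\sqrt k,\qquad
\|\hat E^{\mathsf T}\hat E-E^{\mathsf T}E\|_F\le\eta\sqrt k. \tag{6}
$$

By Cauchy–Schwarz, the second bound gives, for every orthogonal projector $\Pi_0$ simultaneously,

$$
\big|\,\|\hat E\Pi_0\|_F^2-\|E\Pi_0\|_F^2\,\big|\le\eta k. \tag{7}
$$

If $\|\hat E\|_F^2\le k/2$, then $\|E\|_F^2\le(\frac12+\eta)k\le(1-\eta)k$, so (5) survives step 5. Otherwise, by Lemma 2 in Appendix A, step 2 succeeds except with probability $e^{-\ell}$.

*Hypotheses of Lemma 1.* The columns of $Y$ lie in the range of $A$. Moreover $A^\dagger Y=A^\dagger ASS^{\mathsf T}E\Xi$, so (6) gives $\|A^\dagger Y\|_F\le2\sqrt k$. Every earlier update of $X$ had Frobenius norm at most $8\alpha\sqrt\Gamma\le1$. Hence $\|A\|_F\le N+1$ and $\|Y\|_F\le2\sqrt k(N+1)$, and both are at most $e^\ell$.

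*Contraction.* Let $\Pi'$ be the new projector. The columns of $\Xi\Pi'$ lie in $\ker J$, so (4) gives

$$
\|(AU-Y\Phi_{\mathcal K})\Xi\Pi'\|_2\le e^{-\ell}. \tag{8}
$$

Put $Q=\Xi\Phi_{\mathcal K}\Xi$, so that $0\preceq Q\preceq I$. Define

$$
s=\operatorname{tr}(\hat E^{\mathsf T}\hat EQ)=\sum_{j\in\mathcal K}a_j,\qquad x=\|E(I-\Pi')\|_F^2 .
$$

Step 2 guarantees $s\ge\zeta k$. We also have $\Theta^{\mathsf T}A=E^{\mathsf T}$, $\Theta^{\mathsf T}Y=\hat E^{\mathsf T}\hat E\Xi$, and $\|\Theta\|_2\le2\sqrt{2k}/\varepsilon\le\zeta e^\ell/8$. Multiplying the matrix in (8) by $\Pi'\Theta^{\mathsf T}$ and taking the trace gives

$$
\langle E\Pi',U\Xi\Pi'\rangle\ge\operatorname{tr}(\Pi'\hat E^{\mathsf T}\hat EQ)-\frac{\zeta k}8
=s-\langle\hat E(I-\Pi'),\hat EQ\rangle-\frac{\zeta k}8 .
$$

Here $\|\hat EQ\|_F^2\le s$ because $Q^2\preceq Q$, and $\|\hat E(I-\Pi')\|_F^2\le x+\eta k$ by (7). The last inner product is therefore at most $(s+x+\eta k)/2$. Since $\eta\le\zeta/4$,

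$$
2\langle E\Pi',U\Xi\Pi'\rangle\ge s-x-\eta k-\frac{\zeta k}4\ge\frac{\zeta k}2-x .
$$

Using $\|E\Pi'\|_F^2\le k-x$ and $\alpha\le1$, we obtain

$$
\|(E-\alpha U\Xi)\Pi'\|_F^2\le k-x-\alpha\Big(\frac{\zeta k}2-x\Big)+64\Gamma\alpha^2k\le(1-\eta)k .
$$

As $\Pi\Pi'=\Pi'$, this is (5) for the next iteration.

*The product.* The range of the final projector lies in the range of every earlier one. By the first $k$ rows of (8), each iteration contributes at most $e^{-\ell}$ to $\|(G-BX)\Pi\|_F$. The total is at most $Ne^{-\ell}\le\varepsilon/2$. Together with (5) and $\|B\|_2\le1$, this proves both error bounds. The failure probabilities sum to $O(\ell^{-2})$. ∎

### D. Time Complexity

Computing $AS$ costs $O(Mk+Lk)$. The matrices $\hat E$ and $Y$, the numbers $a_j$, and the new projector cost $O(\ell Lk^{\omega-1})$ in total. The update of $X$ costs $O(Mk)$, because $\Xi$ is diagonal. Since $N=\Gamma\ell^{O(1)}$ and $L=k\Gamma^3\ell^{O(1)}$, Algorithm 1 costs

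$$
\ell^{O(1)}\big(\Gamma\,\mathsf T(4k,M+4k)+\Gamma Mk+\Gamma^4k^\omega\big). \tag{9}
$$

## IV. The System Sum-Rate and the Cost of Approximate Beamformers

We now remove the projector from Theorem 1 and obtain the main result.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $M\ge K$, $\Gamma\ge1$, $\varepsilon\in(0,\frac12]$ and $\Lambda=\log(4M\Gamma/\varepsilon)$. Suppose there is a $(\Gamma,\rho)$-beamformer for channels with at most $8K$ users and $9M$ antennas.

(i) If $\rho\ge\Gamma\Lambda^C$, then for every $B\in\mathbb R^{K\times M}$ one can compute, with probability at least $2/3$, a matrix $\hat G$ with $\|\hat G-BB^{\mathsf T}\|_F\le\varepsilon\|B\|_F^2$. The cost is

$$
O\Big(\Lambda^C\big(\Gamma\,\mathsf T(8K,9M)+\Gamma MK+\Gamma^4K^\omega\big)\Big).
$$

(ii) Suppose instead that $\rho\ge CK\Lambda$, or that the beamformer is fair and $\rho\ge C\Lambda$. Then the conclusion of (i) holds. With the same cost and probability, one can also compute $B^{\mathsf T}Z$ to Frobenius error $\varepsilon\|B\|_F\|Z\|_2$ for any $Z\in\mathbb R^{K\times K}$.

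*Proof.* Normalize $\|B\|_F=\|Z\|_2=1$, and pad with zeros so that $B$ has $k_0<2K$ rows, with $k_0$ a power of two. Whenever the current number $k$ of rows is below $\ell^2$, multiply directly at cost $O(\ell^2Mk)$.

For (ii), apply Theorem 1 with $\ell=O(\Lambda)$ and $b=0$. Condition (2) holds and $\Pi=I$. The output $X$ gives $B^{\mathsf T}Z$, and for $Z=I$ the output $G$ gives the Gram matrix.

For (i), put

$$
\varepsilon_0=\varepsilon\,(8k_0^2)^{-\log_2k_0},\qquad \ell=\lceil C_0\log(2M\Gamma/\varepsilon_0)\rceil=O(\Lambda^2).
$$

We reduce an instance with $k$ rows and $\|B\|_F\le1$ to one with $k/2$ rows. Run Algorithm 1 with $Z=I$, accuracy $\varepsilon_0$, and $b=\lfloor k/(N\ell^2)\rfloor$. Then $\lceil n/(b+1)\rceil\le4N\ell^2$, so (2) holds for $\rho\ge\Gamma\Lambda^C$.

Write $\Sigma=BB^{\mathsf T}$ and $\Pi^\perp=I-\Pi$. Symmetry of $\Sigma$ gives

$$
\Sigma=\Sigma\Pi+(\Sigma\Pi)^{\mathsf T}\Pi^\perp+\Pi^\perp\Sigma\Pi^\perp .
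$$

Thus $G_0=G\Pi+(G\Pi)^{\mathsf T}\Pi^\perp$ is within $2\varepsilon_0$ of $\Sigma_0=\Sigma-\Pi^\perp\Sigma\Pi^\perp$ in Frobenius norm. If $\Pi^\perp=0$, return $G_0$.

Otherwise $\Pi^\perp$ has rank $r\le k/\ell^2$. Draw $S\in\mathbb R^{k\times k/2}$ as in (S3), with $p_i=\Pi^\perp_{ii}/r$, and put $\Psi=(S^{\mathsf T}\Pi^\perp)^\dagger$. Note that $\mathbb E\|S\|_F^2\le k$. By (S3) with $\delta=\ell^{-2}$ and Markov's inequality, except with probability $2\ell^{-2}$,

$$
\Psi S^{\mathsf T}\Pi^\perp=\Pi^\perp,\qquad \|\Psi\|_2^2\le2,\qquad \|S\|_F\le k .
$$

The missing block is therefore

$$
\Pi^\perp\Sigma\Pi^\perp=\Psi\big[(S^{\mathsf T}B)(S^{\mathsf T}B)^{\mathsf T}-S^{\mathsf T}\Sigma_0S\big]\Psi^{\mathsf T}.
$$

The matrix $S^{\mathsf T}B/k$ consists of $k/2$ rescaled rows of $B$ and has Frobenius norm at most one. Compute an approximation $G'$ of its Gram matrix recursively, and return

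$$
G_0+\Psi\big(k^2G'-S^{\mathsf T}G_0S\big)\Psi^{\mathsf T}.
$$

The error $e(k)$ satisfies

$$
e(k)\le2\varepsilon_0+2k^2\big(e(k/2)+2\varepsilon_0\big)\le8k^2\max\{e(k/2),\varepsilon_0\}.
$$

There are at most $\log_2k_0\le\ell$ levels, so $e(k_0)\le\varepsilon$. The total failure probability is $O(1/\ell)\le1/3$. Summing (9) over the levels gives the cost. ∎

Stacking two matrices shows that (i) covers every $K\times M$ by $M\times K$ product. For entries in $\{0,1\}$, an inverse-polynomial $\varepsilon$ determines the product exactly. Part (ii) supplies both rectangular products in the formula for $W^*$, and for a fair beamformer it needs only an SNR polynomial in $M\Gamma/\varepsilon$.

The next result shows what a loss of $\log\Gamma$ per user does buy. It uses the standard sketch-and-solve construction, without iteration.

**Theorem 3.** Let $K\ge2$, let $M$ be a power of two, and let $C(K+\log M)\log K\le L\le M$ for a sufficiently large absolute constant $C$. For every $H\neq0$, $P$ and $\sigma$, one can compute in $O(MK\log M+LK^{\omega-1})$ operations a matrix $W$ that satisfies (1) with $\Gamma=34M/L$, with probability $1-O(1/K)$.

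*Proof.* We first bound $R(W^*)$. Put $\Omega=(I+HH^{\mathsf H}/\lambda)^{-1}$, and define

$$
m_j=\Omega_{jj},\qquad o_j=(\Omega^2)_{jj}-m_j^2,\qquad p_j=m_j-(\Omega^2)_{jj},\qquad \bar p=\tfrac1K\textstyle\sum_jp_j>0.
$$

Since $HW^*=\beta(I-\Omega)$ and $\lambda (W^*)^{\mathsf H}W^*=\beta^2(\Omega-\Omega^2)$, we have $\mathsf{SINR}_j(W^*)=(1-m_j)^2/(o_j+\bar p)$. Moreover,

$$
m_j(1-m_j)=o_j+p_j\le(1+p_j/\bar p)(o_j+\bar p).
$$

Hence $1+\mathsf{SINR}_j(W^*)\le(1+p_j/\bar p)/m_j$, and Jensen's inequality gives

$$
R(W^*)\le\sum_j\log(1/m_j)+K\log2. \tag{10}
$$

Apply (S4) to a $2K$-dimensional subspace containing the real and imaginary parts of the rows of $H$. Put $H'=HS$, and define $\Omega'$ and $m_j'$ from $H'$ with the same $\lambda$. On the event in (S4), $\Omega'\preceq6.25(M/L)\Omega$. Output

$$
W=\sigma\,SH'^{\mathsf H}(H'H'^{\mathsf H}+\lambda I)^{-1}\operatorname{diag}(m'_j)^{-1/2}.
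$$

Its power is $(\sigma^2/\lambda)\sum_j(\Omega'-\Omega'^2)_{jj}/m'_j\le P$. Put $u_j=\sum_{i\ne j}|\Omega'_{ji}|^2/m'_i$. Then $\sum_ju_j\le K$, because $\Omega'^2\preceq\Omega'$, and

$$
1+\mathsf{SINR}_j(W)=1+\frac{(1-m_j')^2}{m_j'(1+u_j)}\ge\frac{3}{4m_j'(1+u_j)} .
$$

Jensen's inequality gives $R(W)\ge\sum_j\log(1/m'_j)-K\log(8/3)$. Combining this with (10) proves (1), since $2\cdot\frac83\cdot6.25<34$. Products with $S$ use the fast Hadamard transform, and the other products split into $O(L/K)$ square ones. ∎

Up to logarithmic factors and the additive terms above, the least cost of a loss of $\log\Gamma$ per user is thus at least $1/\Gamma$ times the cost of a Gram matrix with $M$ columns. In the range of Theorem 3, it is at most the cost of RZF with $O(M/\Gamma)$ antennas. The two bounds agree to the extent that both rectangular products have the same cost and that cost is proportional to $M$.

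We can now answer the question raised by [1]. Let $\mathsf G(K)$ be the least cost of computing the Gram matrix of a $K\times K^2$ matrix as in Theorem 2, with $\varepsilon=K^{-10}$.

**Corollary 4.** Let $K\to\infty$. Suppose there is a $(\Gamma,\rho)$-beamformer with $\mathsf T(8K,9K^2)\le K^{3+o(1)}$, where $\Gamma=\Gamma(K)$ and $\rho$ is as in Theorem 2(i).

(i) If $\log\Gamma=o(\log K)$, then $\mathsf G(K)\le K^{3+o(1)}$.

(ii) If $\mathsf G(K)\ge K^{3+\delta}$ for a fixed $\delta>0$ and all large $K$, then $\log\Gamma\ge(\delta/4-o(1))\log K$.

*Proof.* Since $\omega\le3$, Theorem 2(i) gives $\mathsf G(K)\le\Gamma^4K^{3+o(1)}\log^{C}(2\Gamma)$. Both statements follow. ∎

In particular, a cost of $\tilde O(MK+LK^2)$ with $L=\tilde O(K)$ for the whole beamforming matrix, at bounded loss per user, would give this Gram matrix in time nearly linear in the input size. We know of no such algorithm. For comparison, splitting into square blocks and using the recently announced exponent $9/4$ [19] costs $K^{3.25+o(1)}$. The order $\log K$ in (ii) is attained: for $K\times K^2$ channels, Theorem 3 loses $O(\log K)$ per user at cost $\tilde O(K^3)$.

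## V. Conclusion

We reduced the computation of Gram matrices to beamforming with a coarse sum-rate guarantee. For worst-case channels at high SNR, and apart from near-linear and $K\times K$ work, giving up $\log\Gamma$ per user saves at most a factor $\tilde O(\Gamma)$ over forming the Gram matrix.

The result is a reduction in exact arithmetic and gives no unconditional superlinear lower bound. It concerns explicit beamforming matrices, so it is consistent with applying the iteration of [1] quickly to a single symbol vector. It leaves open the cases of constant SNR and of independent fading.

## Appendix A: Minor Results

**Lemma 2.** If $\|\hat E\|_F^2>k/2$, each attempt in step 2 of Algorithm 1 is accepted with probability at least $1/2$.

*Proof.* Let $g_i$ be independent standard Gaussians, and let $\mu_i\ge0$ sum to one. Markov's inequality applied to $\exp(-\sum_i\mu_ig_i^2/(2t))$ gives

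$$
\mathbb P\Big(\sum_i\mu_ig_i^2\le t\Big)\le e^{1/2}\prod_i(1+\mu_i/t)^{-1/2}\le\sqrt{et}.
$$

The entries of $f_j$ are $\pm n^{-1/2}$. Hence $\Xi f_j\sim\mathcal N(0,I/(n\ell))$ and $\mathbb Ea_j\ge1/(8\ell)$. With $p=1/(12\ell)$ and $t=p^2/(64e)$, we get $\mathbb P(a_j\le t/(8\ell))\le p/8$.

By Markov's inequality, with probability at least $3/4$, fewer than $pn/2$ of the $a_j$ are this small. Any $pn$ or more of them then sum to at least

$$
\frac{pn}2\cdot\frac{t}{8\ell}=\frac{p^3k}{256e\ell}\ge\zeta k,
$$

where the last step uses that $C_0$ is large. Finally, $\mathbb P(\|\Xi\|_2>1)\le2ke^{-\ell/2}\le1/4$. ∎

**Lemma 3.** If $a\in\mathbb C^n$ and $g$ is a uniform sign vector, then $\mathbb P(|a^{\mathsf T}g|\ge\|a\|_2/2)\ge3/16$.

*Proof.* We have $\mathbb E|a^{\mathsf T}g|^2=\|a\|_2^2$ and $\mathbb E|a^{\mathsf T}g|^4\le3\|a\|_2^4$. Apply the Paley–Zygmund inequality. ∎

## Appendix B: Proof of Lemma 1

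*The channel.* Append $k$ zero rows to $A$ and $Y$ to obtain $\bar A$ and $\bar Y$. With $\nu=e^{2\ell}$, define

$$
H=FH_0,\qquad H_0=\begin{bmatrix}\nu\bar A&I_{3k}&-\nu\bar Y\\0&0&I_k\end{bmatrix}.
$$

Take $P=n$, so that $\lambda=\sigma^2$. In the first case of (2), take $\sigma=\exp(-40\ell\lceil n/(b+1)\rceil)$. In the fair case, take $\sigma=e^{-40\ell}$. Since $\|H\|_2\le3e^{3\ell}$, we have $1+n\|H\|_2^2\le e^{7\ell}$. The log-SNR is therefore at most $\rho$.

*The rate of RZF.* Because $Y=AA^\dagger Y$, the matrix

$$
\begin{bmatrix}0&A^\dagger Y\\I_{3k}&0\\0&I_k\end{bmatrix}
$$

is a right inverse of $H_0$. Thus $H$ has full row rank and $\|H^\dagger\|_F^2\le n+4k=2n$. Since $\|W^*/\beta\|_F\le\|H^\dagger\|_F$, we get $\beta^2\ge1/2$. Also $\|HW^*/\beta-I\|_2\le\lambda\|H^\dagger\|_2^2\le2n\sigma^2$. Consequently, for every $j$,

$$
\mathsf{SINR}_j(W^*)\ge\frac{(1-2n\sigma^2)^2}{4n^2\sigma^4+2\sigma^2}\ge\frac1{4\sigma^2}.
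$$

*A successful call.* For an output $W$, put

$$
d_j=(HW)_{jj},\qquad \Delta=HW-\operatorname{diag}(d_j),\qquad \mathcal K=\{j:|d_j|^2\ge1/(16\Gamma)\}.
$$

Suppose the call meets its guarantee, and let $y_j=\sigma^2(1+\mathsf{SINR}_j(W))$. Then

$$
\sum_j\log y_j\ge-n\log(4\Gamma),\qquad y_j\le\sigma^2+|d_j|^2\le e^{7\ell}. \tag{11}
$$

In particular $\sum_j\log(8\Gamma y_j)\ge n\log2$. Terms with $j\notin\mathcal K$ are nonpositive, and every term is at most $8\ell$. Hence $|\mathcal K|\ge n/(12\ell)$.

Call user $j$ *abandoned* if $\mathsf{SINR}_j(W)<1/\sigma$, and let $q$ be the number of such users. In the fair case $q=0$, since $1/(4\Gamma\sigma^2)>1+1/\sigma$. In the other case, each abandoned user has $y_j\le2\sigma$, so (11) gives

$$
q\cdot\frac{39\ell n}{b+1}\le q\log\frac1{2\sigma}\le8\ell n .
$$

Thus $q\le b$. For every other user, row $j$ of $\Delta$ has squared norm at most $\sigma|d_j|^2\le e^{-33\ell}$.

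*Testing a call.* The numbers $d_j$ cost $O(Mk)$ to compute, and so does a product $\Delta g=H(Wg)-\operatorname{diag}(d_j)g$. Draw $20\ell$ fresh sign vectors $g$. Let $\mathcal B$ contain each $j$ for which $|(\Delta g)_j|>e^{-16\ell}$ for at least one of them. Accept $W$ if

$$
\|W\|_F^2\le n,\qquad |\mathcal B|\le b,\qquad |\mathcal K|\ge n/(12\ell).
$$

In a successful call, Cauchy–Schwarz shows that $\mathcal B$ contains only abandoned users, so the call is accepted. For any output, Lemma 3 shows that a row of $\Delta$ with norm above $2e^{-16\ell}$ escapes $\mathcal B$ with probability at most $(13/16)^{20\ell}$.

Make up to $2\ell$ calls. With probability at least $1-e^{-\ell}$, we obtain an accepted $W$ for which the rows of $\Delta$ outside $\mathcal B$ have total Frobenius norm at most $e^{-15\ell}$.

*The output.* Let $D$ be diagonal, with $D_{jj}=1/d_j$ on $\mathcal K$ and zero elsewhere. Partition

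$$
V=\operatorname{Re}(WD)\,F_2=\begin{bmatrix}U\\U_2\\U_3\end{bmatrix}
$$

according to the column blocks of $H_0$. Then $\|U\|_F^2\le\|V\|_F^2\le16\Gamma n=64\Gamma k$.

Let $I_{\mathcal K}$ be the coordinate projector onto $\mathcal K$. Since $H$ is real,

$$
HV=I_{\mathcal K}F_2+\Delta_1+\Delta_2, \tag{12}
$$

where $\Delta_1$ is supported on the rows in $\mathcal B$ and $\|\Delta_2\|_2\le4\sqrt\Gamma e^{-15\ell}\le e^{-14\ell}$. Multiplying (12) by $F_2^{\mathsf T}$ and using the last block row of $H_0$ gives

$$
U_3-\Phi_{\mathcal K}=F_2^{\mathsf T}(\Delta_1+\Delta_2). \tag{13}
$$

Let $F_{\mathcal B}$ consist of the rows of $F_2$ indexed by $\mathcal B$, and set $J=F_{\mathcal B}(U_3-\Phi_{\mathcal K})$.

Take a unit vector $z\in\ker J$. By (13),

$$
F_{\mathcal B}F_{\mathcal B}^{\mathsf T}(\Delta_1z)_{\mathcal B}=-F_{\mathcal B}F_2^{\mathsf T}\Delta_2z .
$$

By (3), $F_{\mathcal B}F_{\mathcal B}^{\mathsf T}\succeq I/(2n)$, so $\|\Delta_1z\|_2\le2ne^{-14\ell}$. This bound is trivial if $\mathcal B$ is empty. Equations (12) and (13) now give

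$$
\|HVz\|_2\le3,\qquad \|(U_3-\Phi_{\mathcal K})z\|_2\le e^{-13\ell}.
$$

The first block row of $H_0$ gives $\nu(\bar AU-\bar YU_3)z=F_1^{\mathsf T}HVz-U_2z$. Therefore

$$
\|(AU-Y\Phi_{\mathcal K})z\|_2\le\frac{3+8\sqrt{\Gamma k}}{e^{2\ell}}+\|Y\|_2\,e^{-13\ell}\le e^{-\ell},
$$

which is (4).

All products with $F$ or its submatrices use the fast Hadamard transform and cost $O(Mk\log k)$. The tests cost $O(\ell^2Mk)$ in total. ∎

## References

[1] H. Choi, T. Jiang, Y. Shi, X. Liu, and K. B. Letaief, "Large-scale beamforming for massive MIMO via randomized sketching," arXiv:1903.05904.

[2] C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I," *IEEE Trans. Commun.*, 2005.

[3] A. Müller, A. Kammoun, E. Björnson, and M. Debbah, "Linear precoding based on polynomial expansion: Reducing complexity in massive MIMO," *EURASIP J. Wireless Commun. Netw.*, 2016.

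[4] A. Chowdhury, J. Yang, and P. Drineas, "An iterative, sketching-based framework for ridge regression," *ICML*, 2018.

[5] J. Lacotte and M. Pilanci, "Optimal randomized first-order methods for least-squares problems," arXiv:2002.09488.

[6] P. Kacham and D. P. Woodruff, "Sketching algorithms and lower bounds for ridge regression," arXiv:2204.06653.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[8] K. L. Clarkson and D. P. Woodruff, "Low rank approximation and regression in input sparsity time," *STOC*, 2013.

[9] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[10] C. Musco and D. P. Woodruff, "Is input sparsity time possible for kernel low-rank approximation?" *NeurIPS*, 2017.

[11] M. Bafna and N. Vyas, "Optimal fine-grained hardness of approximation of linear equations," *ICALP*, 2021.

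[12] S. Hirahara and N. Shimizu, "Error-correction of matrix multiplication algorithms," *STOC*, 2025.

[13] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[14] R. Freivalds, "Probabilistic machines can use less running time," *IFIP Congress*, 1977.

[15] O. H. Ibarra, S. Moran, and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *J. Algorithms*, 1982.

[16] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, 2011.

[19] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, Oct. 2026.
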